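# A Set-Point Change Can Leave a Nonzero-Sum Tracking Game Without a Regular Feedback Nash Equilibrium: Nonexistence, Rigidity and a Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming for tracking games presupposes a stationary feedback Nash equilibrium with smooth value functions. We study whether one exists when states and inputs are unconstrained. Call an equilibrium regular if its policies are continuous in the state, its values are continuously differentiable in the state, and uniformly bounded references give uniformly bounded costs from the origin.

For two-player games with a sufficiently unstable scalar plant, linear or nonlinear, and large tracking weights, we prove that a single set-point change excludes every regular equilibrium. For invertible linear plants that each player fully actuates, we prove that smooth equilibria are affine in the state whenever arbitrary reference pulses can be announced. For these plants, a regular equilibrium exists for every exosystem if and only if the coupled Riccati equation has a solution whose feedforward matrix is Schur. Both results extend to underactuated plants under additional hypotheses. If that matrix is hyperbolic but unstable, a filter of past references restores existence. In a symmetric example with large weights, the existence threshold is sharp among all regular policies, although the regulation game has a unique, globally attracting linear equilibrium on both sides of it.

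**Index Terms.** approximate dynamic programming, feedback Nash equilibrium, nonzero-sum games, tracking control, value iteration.

## I. Introduction

When several controllers act on one plant, each with its own tracking cost, the design problem is a nonzero-sum game (NZSG). The usual approach appends the state of a reference generator, or exosystem, to the plant state. One then seeks stationary policies on the enlarged state space. For one player and a linear plant this is harmless, since the optimal tracker is the optimal regulator plus a convergent sum of future references [2].

Approximate dynamic programming (ADP) for games has adopted the same construction [1], [3]. Tanzanakis and Lygeros [1] allow any Lipschitz exosystem, assume that the coupled Bellman equations have a continuously differentiable solution, and invoke its uniqueness. They compute it by a multi-step value iteration, called MSQVI, which they analyze under weak coupling. They also suggest that longer horizons may help in more general games. This raises a prior question: when does the equilibrium being computed exist?

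For linear quadratic regulation games, linear feedback equilibria and algorithms for finding them have been studied extensively [4]–[7]. Affine problems are treated in [4], [8], [9], and recent nonexistence results for open-loop equilibria appear in [10], [11]. Results about affine policies do not settle our question. Even linear quadratic differential games can have a continuum of nonlinear equilibria [12], and a related indeterminacy occurs in discrete time [13]. A rich critic might therefore find an equilibrium where the Riccati equations find none. Levy [14] constructed a discounted game with deterministic transitions and no measurable stationary equilibrium, but it has finite action sets and specially designed payoffs. We know of no earlier result that excludes nonlinear feedback equilibria in a quadratic tracking game.

This paper makes four contributions.

1. We give an explicit class of two-player games, with scalar unstable nonlinear plants and large tracking weights, in which one bounded set-point change excludes all regular equilibria.
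2. We prove that announced reference pulses of arbitrary size force every smooth equilibrium of an invertible, fully actuated linear plant to be affine. Underactuated plants are covered if the values are uniformly semiconvex, or if the players share a controllable input channel and use uniformly Lipschitz policies.
3. In these classes we obtain a necessary and sufficient spectral condition for existence under all exosystems. In the hyperbolic case we also determine how much memory of past references restores an affine equilibrium.
4. In a symmetric example with large weights we locate the existence threshold exactly. We also show that MSQVI can diverge for every horizon schedule, even for constant set points at which an equilibrium exists.

Section II states the problem. Sections III, IV and V treat nonexistence, rigidity and the spectral criterion. Section VI gives the example, and Section VII concludes.

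**Notation.** $|\cdot|$ is the Euclidean norm, $|x|_S^2=x^TSx$, and $z_+=\max\{z,0\}$. The spectral radius is $\operatorname{spr}$, and a matrix is Schur if its spectral radius is less than one. In two-player games, $j$ denotes the opponent of $i$.

## II. Problem Statement

Consider $N\ge2$ players, a plant and an exosystem,

$$x_{k+1}=f(x_k)+\sum_{i=1}^NB_iu_{ik},\qquad s_{k+1}=h(s_k),\tag{1}$$

with $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$ and $s$ in a set $\mathcal S$. The exosystem produces the references $r(s)=(r_1(s),\dots,r_N(s))\in\mathbb R^{Nn}$. Player $i$ minimizes $\sum_{k\ge0}\gamma^kl_i(x_k,s_k,u_k)$, where

$$l_i(x,s,u)=|x-r_i(s)|^2_{S_i}+\sum_{j=1}^N|u_j|^2_{R_{ij}}.\tag{2}$$

The following assumption holds throughout.

**Assumption 1.** We have $\gamma\in(0,1)$, $S_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$. The map $f$ is a homeomorphism of $\mathbb R^n$. Each reference trajectory is bounded, that is, $\|s\|:=\sup_{k\ge0}|r(h^k(s))|<\infty$.

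**Definition 1.** Policies $\mu_i(x,s)$ form an *equilibrium* if their costs $V_i(x,s)$ are finite and, from every $(x,s)$, no input sequence of player $i$ costs less than $V_i(x,s)$ against the policies of the others.

**Definition 2.** An equilibrium is *smooth* if each $\mu_i(\cdot,s)$ is continuous and each $V_i(\cdot,s)$ is continuously differentiable. It is *regular* if, in addition, $\sup_{\|s\|\le R}V_i(0,s)<\infty$ for every $i$ and $R$.

No continuity in $s$ is required. For a compact exosystem, the last condition holds whenever the values are continuous.

Write $F(x,s)=f(x)+\sum_iB_i\mu_i(x,s)$ for the closed loop.

**Lemma 1.** Fix a smooth equilibrium and a state $s$. Put

$$V_i^+=V_i(\cdot,h(s)),\qquad w_i=\tfrac\gamma2R_{ii}^{-1}B_i^T\nabla V_i^+,\qquad G(y)=y+\sum_iB_iw_i(y).$$

Then $G$ is a homeomorphism of $\mathbb R^n$, and

$$F(\cdot,s)=G^{-1}\circ f,\qquad \mu_i(\cdot,s)=-w_i\circ F(\cdot,s).\tag{3}$$

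Moreover, for all $y\in\mathbb R^n$ and $v\in\mathbb R^{m_i}$,

$$V_i^+(y+B_iv)\ge V_i^+(y)+\nabla V_i^+(y)^TB_iv-\gamma^{-1}|v|^2_{R_{ii}}.\tag{4}$$

*Proof.* A deviation lasting one step is unprofitable. Hence $v=0$ minimizes

$$|\mu_i(x,s)+v|^2_{R_{ii}}+\gamma V_i^+(F(x,s)+B_iv).$$

This gives $\mu_i=-w_i\circ F$, hence $G\circ F=f$. It also gives (4) at every $y$ in the range of $F=F(\cdot,s)$.

The map $F$ is continuous and injective, so its range is open by invariance of domain. If $F(x_k)\to y$, then $x_k\to f^{-1}(G(y))$, so the range is also closed. Thus $F$ is a homeomorphism of $\mathbb R^n$, and so is $G$. ∎

In particular, the policies at $s$ are determined by the values at $h(s)$.

## III. Nonexistence Under a Set-Point Change

Consider the two-player scalar game

$$x_{k+1}=f(x_k)+u_{1k}+u_{2k},\qquad l_i=q\theta_i(x-r_i)^2+u_i^2+\rho_iu_j^2,\tag{5}$$

where $q,\theta_i>0$, $\theta_1+\theta_2=1$ and $\rho_i\ge0$. Constant nonzero input gains of either sign reduce to (5) by rescaling inputs and costs. Take the Lipschitz exosystem

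$$\mathcal S=[0,1],\qquad h(s)=(2s-1)_+,\qquad r_1(s)=s,\qquad r_2(s)=0.\tag{6}$$

From any $s<1$, the set point of player 1 reaches zero in finite time and stays there.

**Theorem 1.** Let $f\in C^1$ satisfy $f(0)=0$ and $0<a\le f'\le L$. Suppose that

$$\gamma a\kappa>1,\qquad \kappa:=\min\{\theta_1-\rho_1\theta_2,\ \theta_2-\rho_2\theta_1\}.\tag{7}$$

There is $q_0$, depending only on $\gamma,a,L,\theta_i,\rho_i$, such that the game (5)–(6) has no regular equilibrium for any $q\ge q_0$.

*Proof.* See Appendix I. ∎

Just before the set points merge, the players push against each other. The proof shows that anticipating this conflict produces a larger conflict one step earlier, whatever the shape of the policies.

*Remark 1.* Condition (7) is open and allows positive cross weights. Corollary 1 shows that it is sharp for symmetric linear games.

*Remark 2.* The theorem also gives an example with a common reference, as in [1]. Add a state $x'$ with $x'_{k+1}=0$, and let both players track $(0,s)$ with weights

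$$S_1=q\theta_1\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad S_2=q\theta_2I.$$

On the invariant line $x'=0$, the costs differ from those of (5)–(6) only by bounded functions of $s$. A regular equilibrium would therefore restrict to one of (5)–(6).

## IV. Rigidity for Linear Plants

From now on $f(x)=Ax$, with $A$ invertible by Assumption 1. Put $\ell=n+2$.

**Assumption 2 (announcements).** For every $s\in h^\ell(\mathcal S)$ and all $\varrho^1,\dots,\varrho^\ell\in\mathbb R^{Nn}$, there are states $s^1,\dots,s^\ell$ with $h(s^k)=s^{k-1}$ and $r(s^k)=\varrho^k$, where $s^0=s$.

Any exosystem acquires this property when a *buffer* is appended. The buffer has state $(d_1,\dots,d_\ell)\in(\mathbb R^{Nn})^\ell$, moves to $(d_2,\dots,d_\ell,0)$, and adds $d_1$ to the reference. Assumption 2 also holds for the *preview exosystem*, which is the left shift on finitely supported reference sequences.

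**Theorem 2.** Let Assumption 2 hold, and consider a smooth equilibrium. Suppose that one of the following conditions is satisfied.

- **(a)** Every $B_i$ has rank $n$.
- **(b)** All $B_i$ have the same range, $(A,B_1)$ is controllable, and the policies are Lipschitz in $x$ uniformly in $s$.
- **(c)** For some constant $C$, every function $V_i(\cdot,s)+C|\cdot|^2$ is convex.

Then every $\mu_i(\cdot,s)$ is affine and every $V_i(\cdot,s)$ is a quadratic polynomial.

*Proof.* See Appendix II. ∎

*Remark 3.* Condition (a) places no further restriction on the equilibrium, and it covers all scalar plants with nonzero input gains. The mechanism is that a pulse in one player's reference multiplies the curvature of the opponents' policies by an arbitrary coefficient. Second-order optimality then forces that curvature to vanish. Başar [15] used additive noise to remove the informational nonuniqueness of finite-horizon games. Here the game is deterministic, and there is no terminal time from which to argue by induction.

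## V. A Spectral Criterion for Existence

For a tuple $P=(P_i)$ with $P_i\succeq0$, set

$$\Lambda=I+\gamma\sum_iB_iR_{ii}^{-1}B_i^TP_i.$$

When $\Lambda$ is invertible, define

$$A_c=\Lambda^{-1}A,\qquad K_i=-\gamma R_{ii}^{-1}B_i^TP_iA_c,$$

$$\operatorname{Ric}(P)_i=S_i+\sum_jK_j^TR_{ij}K_j+\gamma A_c^TP_iA_c.$$

A *Riccati solution* is such a tuple with $\operatorname{Ric}(P)=P$. For $p=(p_i)\in\mathbb R^{Nn}$, define

$$\delta(p)=-\gamma\Lambda^{-1}\sum_iB_iR_{ii}^{-1}B_i^Tp_i,\qquad k_i(p)=-\gamma R_{ii}^{-1}B_i^T\big(P_i\delta(p)+p_i\big).$$

The *feedforward matrix* $M=M(P)$ is given by

$$(Mp)_i=\gamma A_c^Tp_i+\sum_{j\ne i}\big(K_j^TR_{ij}+\gamma A_c^TP_iB_j\big)k_j(p).\tag{8}$$

These formulas are the standard affine quadratic recursion [4]. Suppose the equilibrium values at $h(s)$ are $x^TP_ix+2p_i(h(s))^Tx+\text{const}$, with $\Lambda$ invertible. The first-order conditions then have the unique solution

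$$\mu_i(x,s)=K_ix+k_i\big(p(h(s))\big).\tag{9}$$

Substitution shows that the values at $s$ have quadratic part $\operatorname{Ric}(P)$ and linear coefficients

$$p(s)=Mp(h(s))-\mathbf Sr(s),\qquad \mathbf S=\operatorname{diag}(S_1,\dots,S_N).\tag{10}$$

For one player, $M=\gamma A_c^T$ is Schur at a Riccati solution. The sum in (8) is specific to games.

**Lemma 2.** Let $P$ be a Riccati solution. If $p$ solves (10) and is bounded along every forward orbit of $h$, then (9) is a smooth equilibrium. Its values have quadratic part $P$ and satisfy

$$V_i(0,s)\le C\sup_{k\ge0}\big(|r(h^k(s))|+|p(h^k(s))|\big)^2.$$

*Proof.* Put $V_i=x^TP_ix+2p_i(s)^Tx+c_i(s)$. The Bellman equations reduce to $c_i(s)=e_i(s)+\gamma c_i(h(s))$, where $e_i$ is a quadratic form in $(r(s),p(h(s)))$. Take $c_i(s)=\sum_k\gamma^ke_i(h^k(s))$, which obeys the stated bound. Each player's stage problem is strictly convex, so (9) attains its minimum.

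Along any trajectory of finite cost, $\sum_k\gamma^k|x_k|^2<\infty$, and therefore $\gamma^kV_i(x_k,s_k)\to0$. Telescoping shows that every deviation costs at least $V_i$. Under (9), the telescoping is exact. Since $P_i\succ0$, the function $V_i$ is bounded below along the orbit, so the cost of (9) is finite and equals $V_i$. ∎

Fix one of the conditions (a), (b), (c), and assume that the plant satisfies its part of that condition. Call an equilibrium *admissible* if it is regular and satisfies the remaining part. Under (a), admissible simply means regular.

**Theorem 3.**

1. An admissible equilibrium exists for every exosystem if and only if some Riccati solution satisfies $\operatorname{spr}M(P)<1$.
2. If every Riccati solution satisfies $\operatorname{spr}M(P)>1$, there is no admissible equilibrium for the following Lipschitz exosystem with a buffer appended:
$$z^+=(2z-1)_+,\qquad v^+=\min\{1,2z\}\,v,\qquad r=zv,\tag{11}$$
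where $z\in[0,1]$ and $v$ lies in the closed unit ball of $\mathbb R^{Nn}$.
3. Let $P$ be a Riccati solution with $\operatorname{spr}M(P)<1$. Suppose that the only positive semidefinite sequence with $P^k=\operatorname{Ric}(P^{k+1})$ for all $k\ge0$ is $P^k\equiv P$. Then the admissible equilibrium is unique under Assumption 2.

*Proof.* 1) If $M$ is Schur, then $p(s)=-\sum_{k\ge0}M^k\mathbf Sr(h^k(s))$ solves (10). Lemma 2 gives a regular equilibrium with constant gains and convex values, so it is admissible.

Conversely, take an admissible equilibrium for the preview exosystem. Its values are quadratic by Theorem 2. At the zero sequence, Lemma 1 shows that their quadratic part $P$ is a Riccati solution. Their linear coefficient satisfies $p^\star=Mp^\star$. By backward induction, the values at any finitely supported sequence $s=(\varrho_k)$ have the same quadratic part, and

$$p(s)=p^\star-\sum_kM^k\mathbf S\varrho_k.$$

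Since $V_i\ge0$, we have $|p_i(s)|^2\le\|P_i\|V_i(0,s)$. Regularity therefore bounds the sum uniformly over $|\varrho_k|\le1$. As $\mathbf S$ is invertible, every entry of $M^k$ is absolutely summable in $k$. Hence $M$ is Schur.

2) Suppose an admissible equilibrium exists, and obtain $P$ and $p^\star$ in the same way at the rest state. With the buffer empty, put $z_k=1-2^{-k}$ and $\pi_k=p(z_k,v)-p^\star$. Then $\pi_0=0$ and $\pi_k=M\pi_{k-1}-z_k\mathbf Sv$. Let $e\ne0$ satisfy $e^*M=\lambda e^*$ with $|\lambda|>1$, and choose $v$ with $e^*\mathbf Sv\ne0$. We obtain

$$\lambda^{-k}e^*\pi_k\longrightarrow-\frac{\lambda\,e^*\mathbf Sv}{(\lambda-1)(2\lambda-1)}\ne0.$$

Thus $\pi_k$ is unbounded, which contradicts regularity.

3) By Theorem 2 and the hypothesis, the quadratic part is $P$ at every $s$. Regularity bounds $p$ along forward orbits, so iterating (10) gives the series in part 1. ∎

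The unstable part of (10) can be solved from the past. The splitting below is the one used for rational expectations models [16] and for stable inversion [17]. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues outside the unit circle, let $\nu$ be its rank, and let $M_u$ be the restriction of $M$ to its range.

**Theorem 4.** Let $P$ be a Riccati solution such that $M$ has no eigenvalue on the unit circle. No condition on the $B_i$ is needed.

1. If $h$ is bijective and $r$ is bounded, a regular equilibrium exists.
2. For any exosystem, append the stable $\nu$-dimensional filter
$$\eta^+=M_u^{-1}\big(\eta+\Pi\mathbf Sr(s)\big),\qquad \eta\in\operatorname{range}\Pi.\tag{12}$$
The enlarged game has a smooth equilibrium with $V_i(0,s,\eta)\le C(\|s\|+|\eta|)^2$.
3. Append any filter $\eta^+=\varphi(\eta,s)$ on $\mathbb R^d$ to the preview exosystem. Suppose an equilibrium has quadratic values with quadratic part $P$ and linear coefficients $p(s,\eta)$. Assume that $p(0,\cdot)$ is locally Lipschitz. Assume also that $p(s,0)$ and the filter trajectories from $\eta=0$ are bounded uniformly over $\|s\|\le1$. Then $d\ge\nu$.

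*Proof.* The function

$$p=\eta-\sum_{k\ge0}M^k(I-\Pi)\mathbf Sr(h^k(s))$$

solves (10) whenever $\eta$ obeys (12). Lemma 2 gives part 2. For part 1, take $\eta(s)=\sum_{k\ge1}M_u^{-k}\Pi\mathbf Sr(h^{-k}(s))$.

For part 3, let $s$ consist of one pulse $\varrho$ at time $T-1$, with $|\varrho|\le1$, and start from $\eta=0$. By (10),

$$\Pi p(0,\eta_T)=M_u^{-T}\Pi p(s,0)+M_u^{-1}\Pi\mathbf S\varrho.$$

Let $T\to\infty$. The $\nu$-dimensional set $\{M_u^{-1}\Pi\mathbf S\varrho:|\varrho|\le1\}$ then lies in a Lipschitz image of a compact subset of $\mathbb R^d$. Comparing Hausdorff dimensions gives $d\ge\nu$. ∎

*Remark 4.* Constant and sinusoidal references have bijective generators. By part 1, they do not reveal the obstruction when $M$ is hyperbolic.

## VI. A Two-Player Case Study

Consider

$$x_{k+1}=ax_k+u_{1k}+u_{2k},\qquad l_i=S(x-r_i)^2+u_i^2+\rho u_j^2,\tag{13}$$

with $a\ne0$ and $\rho\ge0$. Put $m_\infty=\gamma a(1-\rho)/2$.

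### A. The existence threshold

**Corollary 1.** Let $|m_\infty|\ne1$. For all sufficiently large $S$, the following hold.

1. There is exactly one Riccati solution, and the Riccati iteration converges to it from every nonnegative initialization. A regular equilibrium exists whenever $h$ is bijective and $r$ is bounded.
2. If $|m_\infty|<1$, a regular equilibrium exists for every exosystem. It is unique under Assumption 2.
3. If $|m_\infty|>1$, there is no regular equilibrium for (11) with a buffer. If also $a>0$ and $\rho<1$, there is none for (6). The filter (12) has dimension one.
4. If $|m_\infty|>1$, there is no smooth equilibrium with Borel policies for the exosystem $h(s)=1-|2s-1|$, $r_1=-r_2=2s-1$ on $[0,1]$, with a buffer appended.

*Proof.* Here $a_c=a/(1+\gamma P_1+\gamma P_2)$, $K_i=-\gamma P_ia_c$, and

$$\operatorname{Ric}(P)_i=S+K_i^2+\rho K_j^2+\gamma P_ia_c^2.$$

This map sends $[0,\infty)^2$ into $[S,S+(2+\rho)a^2]^2$, where its derivatives are $O(1/S)$. It is therefore a contraction on that square for large $S$. This proves the first claim and verifies the sequence hypothesis of Theorem 3(3). By symmetry, the fixed point has $P_1=P_2=:P$.

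By (8), the eigenvalues of $M$ on $(1,-1)$ and $(1,1)$ are, respectively,

$$m=\gamma a_c\big(1+(1-\rho)\gamma P\big),\qquad m'=\gamma a_c\Big(1-\frac{(1-\rho)\gamma P}{1+2\gamma P}\Big).\tag{14}$$

As $S\to\infty$, they tend to $m_\infty$ and $0$. Parts 1–3 now follow from Theorems 1, 3 and 4.

For part 4, suppose such an equilibrium exists. Theorem 2 and the contraction show that its values have quadratic part $P$. On states with an empty buffer, $\pi=(p_2-p_1)/2$ satisfies

$$\pi(s)=m\pi(h(s))+Sg(s),\qquad g(s)=2s-1.$$

The function $\pi$ is measurable because $\mu_1-\mu_2=2\gamma\,\pi\circ h$. Let $s$ be uniformly distributed, a law that $h$ preserves. Then

$$\pi(h^k(s))+Z_k=m^{-k}\pi(s)\to0,\qquad Z_k=S\sum_{t<k}m^{t-k}g(h^t(s)).$$

The $Z_k$ have a common bound $C$. Let $\bar\pi$ be $\pi$ clipped to $[-C,C]$. By bounded convergence, $\bar\pi(h^k(s))+Z_k\to0$ in $L^2$.

However, $\mathbb E[g(s)\mid h(s)]=0$. The terms of $Z_k$ are therefore orthogonal to each other and to $\bar\pi(h^k(s))$. The squared $L^2$ norm is at least $S^2/(3m^2)$, a contradiction. ∎

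*Remark 5.* Stable plants fall under parts 3 and 4 when $\rho>1+2/(\gamma|a|)$. The boundedness requirement matters in part 3. For (6), backward induction gives affine equilibria whose costs blow up as $s\uparrow1$. Part 4 needs no such bound.

### B. Multi-step value iteration

At iteration $t$, MSQVI [1] sets

$$\mu_i^t(x)=\arg\min_{u_i}Q_i^t\big(x,u_i,\mu_j^{t-1}(x)\big)$$

and performs an $H_t$-step evaluation. If $Q_i^t=l_i+\gamma V_i^t(x^+)$, this evaluation applies the one-step Bellman operator of the fixed policies $\mu^t$ to $V_i^t$ exactly $H_t$ times.

**Proposition 1.** In (13), let $a>0$, $\rho<1$, $m_\infty>1$, and let $S$ be sufficiently large. Take constant set points $r_1=-r_2=1$, for which a regular equilibrium exists. Initialize MSQVI at the regulation solution, $V_i^0=Px^2$ and $\mu_i^{-1}=Kx$, where $K=-\gamma Pa_c$. Then the policies diverge at least geometrically for every schedule $H_t\ge1$.

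*Proof.* By substitution, the iterates have the form

$$\mu_{1,2}^t=Kx\pm k^t,\qquad V_{1,2}^t=Px^2\mp2\pi^tx+\text{const}.$$

Policy improvement gives $k^t=\gamma(Pk^{t-1}+\pi^t)/(1+\gamma P)$. Each evaluation step is

$$\pi\mapsto S+(1-\rho)\gamma Pa_ck^t+\gamma a_c\pi.$$

All coefficients are positive. Put $b_t=\min\{k^t/\gamma,\pi^t\}$, so that $b_0=0$. If $b_t\ge0$, then (14) shows that each evaluation step maps $[b_t,\infty)$ into $[S+mb_t,\infty)\subset[b_t,\infty)$. Hence $\pi^{t+1}\ge S+mb_t$ for every $H_t$, and

$$b_{t+1}\ge b_t+\frac{S+(m-1)b_t}{1+\gamma P}.$$

Since $m>1$, the claim follows. ∎

## VII. Conclusion

Appending the exosystem to the state does not make a tracking game as well behaved as its regulation game. A regular equilibrium can fail to exist, in which case more data, a richer critic or a longer horizon cannot produce one. For invertible, fully actuated linear plants, existence under all exosystems is decided by the matrices $M(P)$. In the hyperbolic case, their unstable eigenvalues count the memory states that restore an affine equilibrium.

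The examples are strongly coupled and have unconstrained inputs, so they lie outside the convergence theorem of [1]. The results do not exclude equilibria whose policies are discontinuous in the state or whose values have kinks. It remains open whether Theorem 2 holds for all controllable plants without (a)–(c), and what happens under the one-sided input constraints of hormone dosing.

## Appendix I. Proof of Theorem 1

Suppose that a regular equilibrium exists, and let $\bar V=\sup_{i,s}V_i(0,s)$. In this appendix, put $m=\gamma a\kappa>1$ and $c=1/(4\kappa)$. Condition (7) implies $a>2$ and $\rho_1\rho_2<1$. Constants $C,C_1,C_2$, and those implicit in $O(\cdot)$, depend only on $\gamma,a,L,\theta_i,\rho_i$. Assume $q\ge8L/\gamma$.

**Step 1: monotonicity and bounded paths.** Fix $s$ and put

$$\zeta_i=f+\mu_j=F-\mu_i,\qquad\text{so that}\qquad \zeta_1+\zeta_2=f+F.$$

By (4), the function $\Phi_i(y)=y^2+\gamma V_i(y,h(s))$ is convex. By (3), $\Phi_i'(F(x))=2\zeta_i(x)$. For $y=F(x)$, convexity and $|r_i|\le1$ give

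$$2\zeta_i(x)y\ge\Phi_i(y)-\Phi_i(0)\ge y^2+\gamma q\theta_i(y^2/2-1)-\gamma\bar V.$$

Summing over $i$,

$$2f(x)F(x)\ge\gamma q\big(F(x)^2/2-1\big)-2\gamma\bar V.$$

Thus $F(x)$ has the sign of $x$ for large $|x|$, so the homeomorphism $F$ is increasing. Consequently both $\zeta_i$ are nondecreasing. The same inequality gives

$$|F(x,s)|\le|x|/2+D,\qquad D=(2+4\bar V/q)^{1/2}.\tag{15}$$

The interval $[-2D,2D]$ is therefore invariant for every $s$. Over any two-sided orbit $(s_t)_{t\in\mathbb Z}$, a diagonal argument yields a bounded two-sided path $x_{t+1}=F(x_t,s_t)$.

The inputs along any bounded path are also bounded. Indeed, $|\zeta_i(0)|^2=|\mu_j(0,s)|^2\le\bar V$. By monotonicity, $|\zeta_i(x)-\zeta_i(0)|$ is at most $|(f+F)(x)-(f+F)(0)|$, which (15) bounds uniformly in $s$.

**Step 2: two pointwise inequalities.** Put $v_i=-\frac\gamma2\partial_xV_i(x,s)$. Along a path, (3) shows that $v_i$ is the input of player $i$ at the preceding time.

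For almost every $x$, both monotone functions $\zeta_i$ are differentiable. Their derivatives $\alpha_i$ satisfy

$$\alpha_i\ge0,\qquad \alpha:=\alpha_1+\alpha_2=f'+F'\ge f'\ge a.$$

Differentiating $V_i=l_i+\gamma V_i(F,h(s))$ at such a point gives

$$\gamma^{-1}v_i=q\theta_i(r_i-x)+\alpha_i(\mu_i-\rho_i\mu_j)+\rho_if'\mu_j.\tag{16}$$

It follows that

$$(\mu_i-\rho_i\mu_j)\big(q\theta_i(x-r_i)+\gamma^{-1}v_i-\rho_if'\mu_j\big)\ge0.\tag{17}$$

Define

$$\sigma=\mu_1+\mu_2,\qquad \tau=\theta_2\mu_1-\theta_1\mu_2,\qquad \tau^-=\theta_2v_1-\theta_1v_2,\qquad d=\gamma q\theta_1\theta_2(r_1-r_2).$$

Then $\mu_1=\theta_1\sigma+\tau$ and $\mu_2=\theta_2\sigma-\tau$. From (16),

$$\tau^--d=\gamma\big(E\tau+(E_1-E_2)\sigma\big),$$

where

$$E=\sum_{i=1}^2\theta_j\big((1+\rho_i)\alpha_i-\rho_if'\big),\qquad E_i=\theta_j\big((\theta_i-\rho_i\theta_j)\alpha_i+\rho_i\theta_jf'\big).$$

Using $f'\le\alpha$, we obtain

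$$E\ge(\theta_2-\rho_2\theta_1)\alpha_1+(\theta_1-\rho_1\theta_2)\alpha_2\ge\kappa\alpha,\qquad 0\le E_i\le\theta_1\theta_2\alpha\le cE.$$

Therefore

$$|\tau|>c|\sigma|\quad\Longrightarrow\quad \operatorname{sign}(\tau)\,(\tau^--d)\ge m\big(|\tau|-c|\sigma|\big).\tag{18}$$

The functions $\mu_i$, $v_i$ and $f'$ are continuous in $x$, and the premise of (18) is open. Hence (17) and (18) hold at every $x$.

**Step 3: a bound independent of the equilibrium.** Take a bounded two-sided path along which $|r_i|\le R$. Let $X$, $U$ and $T$ be the suprema of $|x_t|$, $\max_i|u_{it}|$ and $|\tau_t|$. They are finite by Step 1.

We have $|\sigma_t|\le(1+L)X$ and $|d_t|\le\gamma qR/2$. Since $\tau^-_t=\tau_{t-1}$, (18) gives

$$(m-1)T\le mc(1+L)X+\gamma qR/2.$$

Thus $U\le C(X+qR)$.

Let $C_1=(\gamma^{-1}+L\max_i\rho_i)/\min_i\theta_i$. Suppose $x_t>R+C_1U/q$. Then the second factor in (17) is positive for both players, so $u_{1t}\ge\rho_1u_{2t}$ and $u_{2t}\ge\rho_2u_{1t}$. Since $\rho_1\rho_2<1$, both inputs are nonnegative. Hence $x_{t+1}\ge ax_t$, and iteration contradicts boundedness. Negative states are treated in the same way.

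It follows that $X\le R+C_1U/q$. For sufficiently large $q$, combining the two bounds gives

$$X\le C_2R,\qquad U\le C_2qR.\tag{19}$$

**Step 4: the rest state.** Apply (19) to the orbit $s_t\equiv0$, with $R=0$. Its only bounded two-sided path has $x_t=u_{it}=0$. Thus $\mu_i(0,0)=0$, $V_i(0,0)=0$, and zero is the only fixed point of $F(\cdot,0)$. By monotonicity and (15), $|F(x,0)|\le|x|$.

At $s=0$, both $\zeta_i$ vanish at zero, are nondecreasing, and sum to $f+F$. Hence $|\zeta_i(x)|$ and $|\mu_j(x,0)|$ are at most $(1+L)|x|$. Player $i$ can move the state to zero with the input $-\zeta_i(x)$. Therefore

$$0\le W_i(x):=V_i(x,0)-q\theta_ix^2\le Cx^2.\tag{20}$$

**Step 5: the contradiction.** Take the orbit $s_t=(1-2^{t-1})_+$ and a bounded two-sided path over it. By (19), $|x_t|\le C_2$ and $|\sigma_t|\le\bar\sigma:=(1+L)C_2$.

We have $s_0=1/2$ and $h(s_0)=h(0)$. By Lemma 1, the policies at $s_0$ and at $0$ coincide, so

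$$V_i(x,s_0)=q\theta_i\big(x-r_i(s_0)\big)^2+W_i(x).$$

Because $s_0=h(s_{-1})$, inequality (4) applies to this function and gives

$$W_i(x_0+e)\ge W_i(x_0)+W_i'(x_0)e-(q\theta_i+\gamma^{-1})e^2.$$

Taking $e=\pm q^{-1/2}$ and using (20), we find $|W_i'(x_0)|\le C\sqrt q$. Consequently

$$\tau_{-1}=\tfrac12\gamma q\theta_1\theta_2+O(\sqrt q).$$

For sufficiently large $q$, this exceeds $b:=mc\bar\sigma/(m-1)$. Since $d_t\ge0$, (18) shows that $\tau_t>b$ implies

$$\tau_{t-1}-b\ge m(\tau_t-b).$$

Hence $\tau_t\to\infty$ as $t\to-\infty$, contradicting the boundedness of the inputs. ∎

## Appendix II. Proof of Theorem 2

Fix $s\in h^\ell(\mathcal S)$. For a list $\varrho^1,\dots,\varrho^k$ with $k\le\ell$, take predecessors as in Assumption 2. By Lemma 1 and induction, the values at $s^k$ depend only on $s$ and the list. Denote them by $V[\varrho^1,\dots,\varrho^k]$.

The last reference in the list does not affect the current policies, so

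$$V_i[\dots,\varrho](x)=V_i[\dots,0](x)-2\varrho_i^TS_ix+\text{const}.\tag{21}$$

**Step 1: semiconvexity uniform in the pulse.** We claim that $\tilde V_i=V_i[\varrho,0]$ satisfies

$$\tilde V_i(y+z)\ge\tilde V_i(y)+\nabla\tilde V_i(y)^Tz-C|z|^2\tag{22}$$

for all $y$ and $z$, with $C$ independent of $\varrho$.

Under (c), this is the hypothesis. Under (a), the state carrying $\tilde V$ has a predecessor because $\ell\ge3$. Then (22) follows from (4), using a right inverse of $B_i$.

Assume (b), and fix $y$. Choose $\varrho^2$ by $2S_i\varrho_i^2=\nabla\tilde V_i(y)$. By (21), every $\hat V_i=V_i[\varrho,\varrho^2]$ has zero gradient at $y$. Put $y_k=A^{-k}y$, and choose $\varrho_i^{2+k}=y_k$ for all $i$ and $k=1,\dots,n$.

Suppose that all values at $s^{1+k}$ have zero gradient at $y_{k-1}$. By (3), the policies at $s^{2+k}$ vanish at $y_k$, and the closed loop sends $y_k$ to $y_{k-1}$. The policies are Lipschitz and the references equal $y_k$. Thus the stage costs are $O(|x-y_k|^2)$, and all values at $s^{2+k}$ have zero gradient at $y_k$. By induction, the equilibrium path from $(y_n,s^{2+n})$ reaches $(y,s^2)$ in $n$ steps at zero cost.

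By controllability, total inputs of size $O(|z|)$ in the common range of the $B_i$ move the endpoint to $y+z$. The intermediate states change by $O(|z|)$. The uniform Lipschitz bound shows that the opponents respond with inputs of size $O(|z|)$. Player $i$ can cancel these responses and supply the required total inputs alone, at a cost of at most $C'|z|^2$.

This deviation is unprofitable, so

$$\gamma^n\hat V_i(y)\le C'|z|^2+\gamma^n\hat V_i(y+z).$$

The constant $C'$ does not depend on $y$ or $\varrho$. This proves (22).

**Step 2: the effect of a pulse.** Let $w_i$ and $G$ be the maps of Lemma 1 for the continuation values $V[0]$. Define

$$Y=G^{-1},\qquad U_i=-w_i\circ Y,\qquad\text{so that}\qquad Y(\xi)=\xi+\sum_jB_jU_j(\xi).$$

Fix $i$ and $c\in\mathbb R^n$. Take the pulse with $\gamma S_i\varrho_i=c$ and $\varrho_j=0$ for $j\ne i$. Put $d=R_{ii}^{-1}B_i^Tc$.

By (21), replacing $V[0]$ with $V[\varrho]$ replaces $w_i$ with $w_i-d$ and $G$ with $G-B_id$. Write $\xi=Ax+B_id$. At the preceding exosystem state, (3) gives

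$$u_i=U_i(\xi)+d,\qquad u_j=U_j(\xi)\ \ (j\ne i),\qquad x^+=Y(\xi).$$

Substitute these into the cost and use $d^TR_{ii}=c^TB_i$. This yields

$$V_i[\varrho,0](x)=|x|^2_{S_i}+\psi_i(\xi)-2c^T\xi-2c^T\sum_{j\ne i}B_jU_j(\xi)+\text{const},\tag{23}$$

where $\psi_i=\sum_j|U_j|^2_{R_{ij}}+\gamma V_i[0]\circ Y$ does not depend on $c$.

Fix $\xi$ and $e$, and write $\Delta g=g(\xi+e)+g(\xi-e)-2g(\xi)$. Apply (22) at $y=A^{-1}(\xi-B_id)$ with $z=\pm A^{-1}e$, and add the two inequalities. By (23),

$$2c^T\Delta\Big(\sum_{j\ne i}B_jU_j\Big)\le2|A^{-1}e|^2_{S_i}+\Delta\psi_i+2C|A^{-1}e|^2.$$

The right side is independent of $c$, while $c$ is arbitrary. The second difference on the left must therefore vanish. By continuity, $\sum_{j\ne i}B_jU_j$ is affine.

This holds for every $i$. Since $N\ge2$, summing over $i$ shows that $\sum_jB_jU_j$ is affine, and hence so is each $B_iU_i$. The map $U_i$ takes values in the range of $R_{ii}^{-1}B_i^T$, on which $B_i$ is injective. Thus $U_i$ is affine.

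**Step 3: all exosystem states.** As in Step 2, a pulse for several players only translates the argument and the value of $U$. The policies are therefore affine at every state $s'$ with $h^2(s')\in h^\ell(\mathcal S)$. In particular, they are affine on the forward invariant set $h^\ell(\mathcal S)$.

On that set, each value is a pointwise convergent series of polynomials of degree at most two. It is therefore such a polynomial.

Finally, if the values at $h(s')$ are quadratic, the map $G$ of Lemma 1 is an affine bijection. The policies at $s'$ are then affine, and the values there are quadratic. Repeating this argument $\ell$ times covers all of $\mathcal S$. ∎
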